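# Multi-Instance Learning with Any Hypothesis Class: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Instance Learning (MIL) each example is a bag of instances, and only the label of the whole bag is revealed. Sabato and Tishby showed that any efficient single-instance learner that tolerates one-sided error can be boosted into an efficient PAC-learner for MIL, however the instances in a bag depend on one another. In this work we give a short proof of their theorem, for the same algorithm and the same parameters. The only result used without proof is Sauer's lemma. The weak learner is analyzed by averaging one inequality over the bags, and generalization follows by counting rounded classifiers. No min-max theorem, covering-number theorem or margin-based generalization theorem is invoked. The proof needs fewer assumptions than the original, and its error bound is at most the square of the original one, up to a constant. The same counting gives the logarithmic bound on the VC-dimension of MIL in one line.

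## 1. Introduction

We study Multiple-Instance Learning (MIL), a classification problem that originates in Dietterich et al. (1997). The learner sees labeled *bags* of *instances*. The instances have hidden labels, and a known *bag function*, classically the Boolean OR, turns them into the label of the bag. The task is to predict the labels of new bags.

Theoretical work on the computational side of MIL divides according to how the bags are generated. For bags of independent and identically distributed instances, Blum and Kalai (1998) reduce MIL to learning with one-sided random noise. Arbitrary distributions over bags are treated by Sabato and Tishby (2009, 2012). They first bound the capacity of bag hypothesis classes. They then design a weak learner, `MILearn`, and combine it with the algorithm `AdaBoost*` of Rätsch and Warmuth (2005). These statistical and computational analyses meet in the following theorem, which is the subject of this work. Its terms are defined in Sections 2 and 5. We refer to their results by the numbering of the arXiv version.

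**Theorem 1 (Sabato and Tishby, 2012, Theorem 30)** *Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ have pseudo-dimension $d$ and a one-sided PAC-learner $\mathcal B$. Suppose that bags have at most $r$ instances, that the bag function is 1-Lipschitz and lies between the average and the maximum, and that the distribution over bags is realizable. Suppose also that $m\ge 10d\ln(er)$, and that the bag hypotheses form a compact set on every sample of size $m$. Run `AdaBoost*` on $m$ random bags for $k=32(2r-1)^2\ln m$ rounds, with `MILearn` calling $\mathcal B$ at accuracy $1/(2r^2)$ and confidence $\delta/(2k)$. With probability at least $1-\delta$, the error of the output is*

$$O\left(\sqrt{\frac{dr^2\ln(r)\ln^2(m)+\ln(2/\delta)}{m}}\right).\tag{1}$$

Here $d\ge1$, and $\ln(r)$ should be read as $\ln(er)$ if $r=1$.

We know of no proof of this theorem other than the original one. Later work on learning from bags, such as Goel and Klivans (2017), Suehiro et al. (2018) and Makhija and Saket (2024), concerns other models or other goals. The original proof has three stages, and we shorten or remove each of them.

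- **The edge of the weak learner** is originally obtained from a four-parameter estimate, followed by an optimization over the weight of the positive bags (their Lemma 32, Theorem 27 and Corollary 28). We average one pointwise inequality (Lemma 8).
- **The margin** is originally obtained through the min-max theorem, which is the reason for the compactness assumption (their Theorem 22 and Corollary 23). We do not need this step.
- **Generalization** is originally derived from covering numbers for bags, a bound of Haussler and Long (1995), and a margin theorem of Schapire and Singer (1999), whose proof has to be reopened to see that it applies. We round the classifier to a grid and count (Section 4).

The last stage could also be shortened by quoting another margin theorem, such as that of Koltchinskii and Panchenko (2002), but this would move the work into the citation. Our argument includes proofs of the boosting guarantee and of the sampling lemma that it uses. It gives Eq. (1) without the square root, without compactness, and for every $m\ge2$.

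The algorithm is due to Sabato and Tishby. So are two underlying ideas: comparing the bag function with a sum, and counting on the instances instead of the bags. Our tools are also known. Bounding the error of boosting through the number of rounds goes back to Freund and Schapire (1997), and discretizing at the scale of the margin is as in Bartlett (1998). Lemma 5 is the double-sample argument of Vapnik and Chervonenkis (1971) and Blumer et al. (1989), in an exponential-moment form close to Steinke and Zakynthinou (2020) and Hellström and Durisi (2020). Rates of order $1/m$ for voting classifiers are familiar as well (Breiman, 1999; Høgsgaard, 2026). Our contribution is the direct analysis of the weak learner, and the observation that these elementary tools suffice for the rest.

Section 2 fixes notation. Section 3 states Sauer's lemma and applies it to binary MIL. Section 4 proves the generalization bound, Section 5 proves the main theorem, and Section 6 concludes. The appendix, which the main proof does not use, derives the general non-realizable guarantee for `MILearn` by the same method.

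## 2. Notations and Definitions

We write $[k]=\{1,\dots,k\}$, use $\log$ for the base 2 logarithm, and set $\mathrm{sign}(0)=+1$. We make the customary measurability assumptions.

Fix an instance domain $\mathcal X$ and a set of bag sizes $R\subseteq[r]$. For a set $A$, let $A^{(R)}=\bigcup_{n\in R}A^n$. A bag is a sequence $\bar{\mathbf x}=(x[1],\dots,x[n])\in\mathcal X^{(R)}$. Given a bag function $\psi:[-1,1]^{(R)}\to[-1,1]$, any $h:\mathcal X\to[-1,1]$ induces the bag hypothesis

$$\overline h(\bar{\mathbf x})=\psi\big(h(x[1]),\dots,h(x[n])\big).$$

For a class $\mathcal H$, let $\overline{\mathcal H}=\{\overline h\mid h\in\mathcal H\}$ and $\overline{\mathcal H}_+=\overline{\mathcal H}\cup\{\mathbf h_{\rm pos}\}$, where $\mathbf h_{\rm pos}\equiv1$. A distribution $D$ over $\mathcal X^{(R)}\times\{-1,+1\}$ is *realizable* if some $h^*\in\mathcal H$ has $\overline{h^*}(\bar{\mathbf X})=Y$ almost surely. The *pseudo-dimension* of $\mathcal H$ is the VC-dimension of the class of functions $(x,z)\mapsto\mathrm{sign}(h(x)-z)$, $h\in\mathcal H$.

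The bag function is *1-Lipschitz* if $|\psi(\mathbf z)-\psi(\mathbf z')|\le\|\mathbf z-\mathbf z'\|_\infty$ whenever $\mathbf z$ and $\mathbf z'$ have the same length. It lies *between the average and the maximum* if

$$\frac1n\sum_{j\in[n]}z_j\le\psi(z_1,\dots,z_n)\le\max_{j\in[n]}z_j.\tag{2}$$

The *edge* of a function $g$ on a weighted sample $S=\{(w_i,x_i,y_i)\}$ is $\Gamma(g,S)=\sum_iw_iy_ig(x_i)$. Its edge on a distribution $D$ is $\Gamma(g,D)=\mathbb E_D[Yg(X)]$. Its *margin* on a sample is $M(g,S)=\min_iy_ig(x_i)$.

**Definition 2** *An algorithm $\mathcal B$ is a* one-sided PAC-learner *for $\mathcal H$ with complexity $c(\epsilon,\delta)$ if the following holds for every distribution $D$ over labeled instances. Given $c(\epsilon,\delta)$ independent examples from $D$, it returns some $\hat h\in\mathcal H$ within $c(\epsilon,\delta)$ steps. With probability at least $1-\delta$, this hypothesis satisfies $\Gamma(\hat h,D)\ge\Gamma(h,D)-\epsilon$ for all $h\in\mathcal H$ that equal $-1$ on almost all negative examples.*

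## 3. Binary MIL

We use Sauer's lemma with a free parameter.

**Lemma 3 (Sauer, 1972)** *A binary class of VC-dimension $d$ induces at most $\sum_{i\le d}\binom ni$ labelings of $n$ points. For every $\lambda\ge1$, this is at most $\lambda^de^{n/\lambda}$.*

The second claim holds because $\sum_{i\le d}\binom ni\le\sum_{i=0}^n\binom ni\lambda^{d-i}=\lambda^d(1+1/\lambda)^n$.

As a first application we obtain the basic sample complexity bound for MIL. Sabato and Tishby state it with the larger value $\max\{16,2d\log(2er)\}$ (their Theorem 6). The free parameter avoids their implicit inequality and its case analysis.

**Theorem 4** *Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC-dimension $d$, and let $\psi:\{-1,+1\}^{(R)}\to\{-1,+1\}$ be arbitrary. The VC-dimension of $\overline{\mathcal H}$ is at most $2d\log(3r)$.*

**Proof** The labels of $m$ bags are determined by the labels of at most $rm$ instances. If the bags are shattered, Lemma 3 with $\lambda=3r$ gives $2^m\le(3r)^de^{m/3}\le(3r)^d2^{m/2}$. ■

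## 4. Generalization Bounds for MIL

In this section we bound the error of a convex combination of $k$ bag hypotheses that separates the sample with a margin. We first show that a set which is missed by the sample, and belongs to a small family, has a small probability.

**Lemma 5** *Let $\mathcal E$ be a family of sets that induces at most $\Pi$ membership patterns on any $2m$ points. With probability at least $1-\delta$ over $S\sim D^m$, every $E\in\mathcal E$ that contains no point of $S$ has $D(E)\le\log(\Pi/\delta)/m$.*

**Proof** Let $S=(V_1,\dots,V_m)$, let $S'=(V'_1,\dots,V'_m)$ be an independent copy, and define

$$U_E=\prod_{i\in[m]}\mathbb 1[V_i\notin E]\,\big(1+\mathbb 1[V'_i\in E]\big).$$

Swap each pair $(V_i,V_i')$ independently with probability $1/2$. This preserves the distribution of $(S,S')$. Once the $2m$ points are fixed, the factors of $U_E$ are independent. A factor has mean $0$ if both of its points are in $E$, and mean $1$ otherwise. Bounding the supremum by a sum over the patterns gives $\mathbb E\sup_EU_E\le\Pi$.

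If $E$ contains no point of $S$, then $\mathbb E_{S'}U_E=(1+D(E))^m\ge2^{mD(E)}$. Hence the supremum of $2^{mD(E)}$ over such sets has expectation at most $\Pi$, and Markov's inequality gives the claim. ■

Let $\mathcal F_k$ be the set of convex combinations of $k$ members of $\overline{\mathcal H}_+$, with repetitions allowed.

**Lemma 6** *Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ have pseudo-dimension $d$, let $\psi$ be 1-Lipschitz, and let $m\ge2$. With probability at least $1-\delta$ over $S\sim D^m$, every $f\in\mathcal F_k$ with $M(f,S)>1/(8r)$ satisfies*

$$\mathbb P_D[Yf(\bar{\mathbf X})\le0]\le\frac{k(d+1)\log\big(64r^2(k+1)m\big)+\log(1/\delta)}{m}.$$

**Proof** Let $N=16r(k+1)$ and $q(z)=\lfloor Nz\rfloor/N$. Given $f=\sum_t\alpha_tg_t$, let $\tilde f=\sum_tq(\alpha_t)\tilde g_t$, where $\tilde g_t=\overline{q\circ h}$ if $g_t=\overline h$, and $\tilde g_t=g_t$ if $g_t=\mathbf h_{\rm pos}$. Since $\psi$ is 1-Lipschitz and $|\tilde g_t|\le1$, on every bag

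$$|f-\tilde f|\le\sum_t\alpha_t|g_t-\tilde g_t|+\sum_t|\alpha_t-q(\alpha_t)|\le\frac{1+k}N=\frac1{16r}.$$

The set $E_f=\{(\bar{\mathbf x},y)\mid y\tilde f(\bar{\mathbf x})\le1/(16r)\}$ therefore contains every labeled bag with $yf(\bar{\mathbf x})\le0$. If $M(f,S)>1/(8r)$, it contains no point of $S$.

It remains to count the patterns of these sets on $2m$ bags. The bags hold at most $2rm$ instances, and $q(h(x))$ is determined by the $2N$ values $\mathrm{sign}(h(x)-j/N)$, $-N<j\le N$. Put $n=4Nrm=64r^2(k+1)m$. By Lemma 3 with $\lambda=n$, the functions $q\circ h$ have at most $en^d$ restrictions to these instances. Each of the $k$ terms of $\tilde f$ thus has at most

$$(N+1)(1+en^d)\le8Nn^d\le n^{d+1}$$

restrictions to the bags. Apply Lemma 5 with $\Pi=n^{k(d+1)}$. ■

## 5. PAC-Learning for MIL

We now show that the algorithm of Theorem 1 reaches the margin required by Lemma 6. Section 5.1 recalls how an edge yields a margin, Section 5.2 supplies the edge, and Section 5.3 combines the results.

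### 5.1 Background: Boosting with Margin Guarantees

`AdaBoost*` receives a sample $S=\{(\bar{\mathbf x}_i,y_i)\}_{i\in[m]}$ and runs for $k$ rounds, with accuracy parameter $\nu=\sqrt{2\ln(m)/k}$. It starts from uniform weights $\mathbf w_1$. In round $t$ the weak learner returns a function $g_t$ with values in $[-1,1]$, whose edge under the weights $\mathbf w_t$ is $\gamma_t$. If $|\gamma_t|=1$, the algorithm stops and returns $\gamma_tg_t$. Otherwise it sets

$$\rho_t=\min_{s\le t}\gamma_s-\nu,\qquad\alpha_t=\operatorname{artanh}\gamma_t-\operatorname{artanh}\rho_t,\qquad w_{t+1}[i]=\frac{w_t[i]\,e^{-\alpha_ty_ig_t(\bar{\mathbf x}_i)}}{C_t},$$

where $C_t$ makes the weights sum to one. The output is $f_\circ=\sum_t\alpha_tg_t/\sum_t\alpha_t$. Sabato and Tishby quote the next guarantee. For completeness we prove it by the usual potential argument.

**Lemma 7 (Rätsch and Warmuth, 2005)** *If $\gamma_t\ge\rho\ge\nu>0$ in every round, then $M(f_\circ,S)\ge\rho-\nu$.*

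**Proof** The weights are positive, so an early stop gives margin $1$. Otherwise, fix $t$ and let $A=\operatorname{artanh}\gamma_t$ and $B=\operatorname{artanh}\rho_t$, so that $\alpha_t=A-B>0$. Convexity of the exponential gives $C_t\le\cosh\alpha_t-\gamma_t\sinh\alpha_t=\cosh B/\cosh A$. Hence

$$-\ln C_t-\alpha_t\rho_t\ge\int_B^A(\tanh u-\rho_t)\,du=\int_{\rho_t}^{\gamma_t}\frac{v-\rho_t}{1-v^2}\,dv\ge\frac{\nu^2}2.$$

Since $w_{k+1}[i]\le1$ and $k\nu^2/2=\ln m$, we get for every $i$

$$y_i\sum_t\alpha_tg_t(\bar{\mathbf x}_i)\ge-\ln m-\sum_t\ln C_t\ge\sum_t\alpha_t\rho_t\ge(\rho-\nu)\sum_t\alpha_t.\qquad■$$

### 5.2 The Weak Learner

Algorithm 1 is the weak learner of Theorem 1. It combines Algorithms 1 and 2 of Sabato and Tishby, with the weights that they use for bag functions satisfying Eq. (2).

---

**Algorithm 1:** `MILearn`

**Input:** A bag sample $\overline S=\{(w_i,\bar{\mathbf x}_i,y_i)\}_{i\in[m]}$ of total weight $1$, a one-sided PAC-learner $\mathcal B$, and parameters $\epsilon,\delta'$.

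1. Form an instance sample $S_I$. Each instance of $\bar{\mathbf x}_i$ gets the label $y_i$. Its weight is $w_i/r$ if $y_i=+1$, and $w_i$ if $y_i=-1$.
2. Draw $c(\epsilon,\delta')$ independent examples from $S_I$ in proportion to their weights. Let $h_I$ be the output of $\mathcal B$ on these examples.
3. Return $h_\circ$, the one of $\overline h_I$ and $\mathbf h_{\rm pos}$ with the larger edge on $\overline S$, preferring $\overline h_I$ in a tie.

---

We show that a fixed mixture of the two candidates, in the proportion $r:(r-1)$, has a positive edge whatever the weights are.

**Lemma 8** *Suppose that $\psi$ satisfies Eq. (2), and that some $h^*\in\mathcal H$ has $\overline{h^*}(\bar{\mathbf x}_i)=y_i$ for all $i$. With probability at least $1-\delta'$,*

$$(2r-1)\,\Gamma(h_\circ,\overline S)\ \ge\ r\,\Gamma(\overline h_I,\overline S)+(r-1)\,\Gamma(\mathbf h_{\rm pos},\overline S)\ \ge\ 1-r^2\epsilon.$$

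**Proof** The first inequality follows from step 3. For the second, let $s_h(\bar{\mathbf x})=\sum_j(h(x[j])+1)$. The terms are non-negative, so Eq. (2) gives $s_h/r\le\overline h+1\le s_h$. Thus

$$y_i\overline h(\bar{\mathbf x}_i)\ \ge\ L_i(h)\triangleq\begin{cases}s_h(\bar{\mathbf x}_i)/r-1&y_i=+1,\\1-s_h(\bar{\mathbf x}_i)&y_i=-1.\end{cases}$$

By Eq. (2), $h^*$ equals $-1$ on every instance of a negative bag, and $+1$ on some instance of each positive bag. Therefore

$$s_{h^*}=0\text{ on negative bags},\qquad s_{h^*}\ge2\text{ on positive bags},\tag{3}$$

and for both labels $rL_i(h^*)\ge1-(r-1)y_i$.

The sum $\sum_iw_iL_i(h)$ differs from $\Gamma(h,S_I)$ by a constant that does not depend on $h$. The total weight of $S_I$ is at most $r$, and $h^*$ equals $-1$ on its negative examples. By Definition 2, with probability at least $1-\delta'$,

$$r\,\Gamma(\overline h_I,\overline S)\ge r\sum_iw_iL_i(h_I)\ge r\sum_iw_iL_i(h^*)-r^2\epsilon\ge1-(r-1)\sum_iw_iy_i-r^2\epsilon.$$

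The last sum is $\Gamma(\mathbf h_{\rm pos},\overline S)$. ■

Shifting the predictions by $1$ also takes care of bags of different sizes. The proof of Corollary 28 in Sabato and Tishby uses $\frac1r\sum_jz_j\le\frac1n\sum_jz_j$, which fails when $n<r$ and the sum is negative. The shifted inequality holds for every $n\le r$.

### 5.3 From Single-Instance Learning to Multi-Instance Learning

We can now prove the main theorem, with explicit constants.

**Theorem 9** *Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ have pseudo-dimension $d\ge1$ and a one-sided PAC-learner $\mathcal B$. Let $R\subseteq[r]$, let $\psi$ be 1-Lipschitz and satisfy Eq. (2), and let $D$ be realizable. Let $m\ge2$, $\delta\in(0,1)$ and $k=\lceil32(2r-1)^2\ln m\rceil$. Run `AdaBoost*` for $k$ rounds on $S\sim D^m$, using `MILearn` with $\epsilon=1/(2r^2)$ and $\delta'=\delta/(2k)$. With probability at least $1-\delta$, the output satisfies*

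$$\begin{aligned}\mathbb P_D[Yf_\circ(\bar{\mathbf X})\le0]&\le\frac{k(d+1)\log\big(64r^2(k+1)m\big)+\log(2/\delta)}m\\&=O\left(\frac{dr^2\ln(m)\ln(rm)+\ln(2/\delta)}m\right).\end{aligned}\tag{4}$$

**Proof** Apply Lemma 8 in each round, conditionally on $S$ and on the earlier rounds. With probability at least $1-\delta/2$, all the edges are at least $1/(4r-2)$. Since $\nu\le1/(8r-4)$, Lemma 7 then gives $M(f_\circ,S)\ge1/(8r-4)>1/(8r)$. As $f_\circ\in\mathcal F_k$, Lemma 6 with confidence $\delta/2$ and a union bound finish the proof. ■

**Proof** [of Theorem 1] For $m\ge2$ we have $\ln(rm)=O(\ln(er)\ln m)$, and every probability $p$ satisfies $p\le\sqrt p$. Thus Eq. (4) implies Eq. (1). ■

By Eq. (4), a target error $\epsilon_0$ is reached with $(dr^2+\ln(1/\delta))/\epsilon_0$ bags, up to logarithmic factors. The algorithm calls $\mathcal B$ at most $k$ times, and its other work is polynomial in $r$, $m$ and $c(\epsilon,\delta')$. If $c$ is polynomial in the reciprocals of its arguments, the run time is therefore polynomial in $d$, $r$, $1/\epsilon_0$ and $1/\delta$. For a binary class and $\psi=\max$, this is the efficient learnability of classical MIL (their Corollary 31).

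**Remark: an affine weak learner** If the algorithm may be changed, Eq. (3) gives an even shorter argument. Give each instance of $\bar{\mathbf x}_i$ the weight $w_i$, whatever its label, and return $g_{h_I}$, where

$$g_h=\frac{s_h-1}{2r-1}.$$

Up to an additive constant, $\Gamma(g_h,\overline S)$ equals $\Gamma(h,S_I)/(2r-1)$. By Eq. (3), $g_{h^*}$ has margin at least $1/(2r-1)$. Hence $g_{h_I}$ has edge at least $(1-r\epsilon)/(2r-1)$ with probability at least $1-\delta'$. Moreover, $g_h$ is induced by a 1-Lipschitz bag function with values in $[-1,1]$, so Lemma 6 applies to these hypotheses. This variant thus achieves Eq. (4) already with $\epsilon=1/(2r)$. It never evaluates $\psi$, which need only satisfy Eq. (2).

## 6. Conclusions

We have derived the reduction from MIL to one-sided single-instance learning from Sauer's lemma and elementary inequalities. The argument has three steps.

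- A fixed mixture of the two candidates of `MILearn` has edge at least $1/(4r-2)$.
- Boosting turns this edge into a margin above $1/(8r)$ within $k=O(r^2\ln m)$ rounds.
- This margin survives rounding, and the rounded classifiers have only $(rm)^{O(kd)}$ restrictions to a double sample.

We have not revisited the lower bounds, fat-shattering bounds or Rademacher bounds of Sabato and Tishby, none of which is needed for Theorem 1. For binary classes, Theorem 4 shows that a sample size logarithmic in $r$ suffices statistically, whereas Eq. (4) is quadratic in $r$. Our argument does not determine how much of this gap is necessary for efficient reductions.

## References

P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

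A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30(1):23–29, 1998.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 11(7):1493–1517, 1999.

T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89(1-2):31–71, 1997.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. arXiv:1709.06010, 2017.

D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71(2):219–240, 1995.

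F. Hellström and G. Durisi. Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552, 2020.

M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *The Annals of Statistics*, 30(1):1–50, 2002.

Y. Makhija and R. Saket. Weak to strong learning from aggregate labels. arXiv:2411.06200, 2024.

G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

S. Sabato and N. Tishby. Homogeneous multi-instance learning with arbitrary dependence. In *Conference on Learning Theory*, 2009.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13:2999–3039, 2012. arXiv:1107.2021.

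N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020. arXiv:2001.09122.

D. Suehiro, K. Hatano, E. Takimoto, S. Yamamoto, K. Bannai, and A. Takeda. Multiple-instance learning by boosting infinitely many shapelet-based classifiers. arXiv:1811.08084, 2018.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

## Appendix A. The Weak Learner without Realizability

Theorem 27 of Sabato and Tishby bounds the edge of `MILearn` for arbitrary samples and more general bag functions. We recover it by the method of Lemma 8.

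Let $0<a\le c$ and $Z=c/a$. Assume that there are numbers $\eta$ and $b_n$, $n\in R$, such that

$$\ell(\mathbf z)\le\psi(\mathbf z)+1\le Z\ell(\mathbf z)+\eta,\qquad\text{where }\ \ell(z_1,\dots,z_n)=a\sum_jz_j+b_n.\tag{5}$$

Their assumption $a\sum_jz_j+b\le\psi(\mathbf z)\le c\sum_jz_j+d'$ is the case $b_n=b+1$ and $\eta=d'-Zb-Z+1$.

In step 1 of `MILearn`, use the weights $aw_i$ for positive bags and $cw_i$ for negative bags. The total weight $W$ of $S_I$ is then at most $rc$. Say that $h_I$ *competes with* $h$ if $\Gamma(h_I,S_I)\ge\Gamma(h,S_I)-\epsilon W$, where $\epsilon\ge0$. Let $\gamma^*$ be the supremum of $\Gamma(\overline h,\overline S)$ over $h\in\mathcal H$. Let $\gamma^*_+$ be the same supremum over those $h$ for which $\overline h=-1$ on all the negative bags. Finally, put

$$\kappa=\Big(1-\frac\eta2\Big)\Big(1-\frac1Z\Big),\qquad\Delta=\frac\eta2\Big(1+\frac1Z\Big)+rc\epsilon.$$

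We assume that the denominator $1+\kappa$ below is positive, as is implicit in the original statement.

**Theorem 10** *Under Eq. (5), the output $h_\circ$ of `MILearn` has the following guarantees.*

1. *If $h_I$ competes with every $h\in\mathcal H$, then*
$$\Gamma(h_\circ,\overline S)\ge\frac{Z\gamma^*-Z+1/Z-\Delta}{1+\kappa}.$$
2. *If $h_I$ competes with every $h\in\mathcal H$ that equals $-1$ on the negative examples of $S_I$, and $\psi(\mathbf z)=-1$ only for $\mathbf z=(-1,\dots,-1)$, then*
$$\Gamma(h_\circ,\overline S)\ge\frac{\gamma^*_+/Z-\Delta}{1+\kappa}.$$

**Proof** Let $\mu=\Gamma(\mathbf h_{\rm pos},\overline S)$, so that the positive and negative bags have total weights $W_\pm=(1\pm\mu)/2$. Let $P(h)$ and $Q(h)$ be the sums of $w_i(\overline h(\bar{\mathbf x}_i)+1)$ over the positive and the negative bags respectively. Then $\Gamma(\overline h,\overline S)=P(h)-Q(h)-\mu$. Write $\ell_i(h)$ for the value of $\ell$ at the predictions of $h$ on bag $i$, and define

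$$L(h)=\sum_{i:y_i=+1}w_i\ell_i(h)-\sum_{i:y_i=-1}w_i\big(Z\ell_i(h)+\eta\big).$$

This differs from $\Gamma(h,S_I)$ by a constant. If $h_I$ competes with $h$, then Eq. (5) gives

$$\Gamma(\overline h_I,\overline S)+\mu\ge L(h_I)\ge L(h)-rc\epsilon\ge\frac{P(h)-\eta W_+}Z-ZQ(h)-\eta W_--rc\epsilon.$$

Substituting $P(h)=\Gamma(\overline h,\overline S)+Q(h)+\mu$ and the values of $W_\pm$, we get

$$\Gamma(\overline h_I,\overline S)+\kappa\mu\ \ge\ \frac{\Gamma(\overline h,\overline S)}Z-\Big(Z-\frac1Z\Big)Q(h)-\Delta.\tag{6}$$

The right-hand side of Eq. (6) is a lower bound on $(1+\kappa)\Gamma(h_\circ,\overline S)$. For $\kappa\ge0$ this follows from step 3 of the algorithm. For $-1<\kappa<0$ it is trivial, since then $\eta>2$ and the right-hand side is at most $-1$.

In case 1, $P(h)\le2W_+=1+\mu$ gives $Q(h)\le1-\Gamma(\overline h,\overline S)$ for every $h$. In case 2, every $h$ in the definition of $\gamma^*_+$ has $Q(h)=0$, and $h_I$ competes with it. Taking the supremum over $h$ proves both claims. ■

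Under Eq. (2), we may take $a=1/r$, $c=1$, $b_n=n/r$ and $\eta=0$. This gives both parts of their Corollary 28, for every $R\subseteq[r]$.
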